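\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\fraku}{\mathfrak{u}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\JMN}{\widehat{J}^K_{M,N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ent}{Ent}

\title{A short error analysis for the approximation of differential entropy in Bayesian optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under additive Gaussian noise, the expected information gain of an experiment equals the entropy of the evidence up to a known constant. Chen, Helin, Hyv\"onen and Suzuki estimate this entropy by drawing $N$ samples from a Gaussian mixture built from $M$ evaluations of an approximate forward map. They prove that the mean squared error is $\mathcal{O}(\delta_K^2+M^{-1}+N^{-1})$, where $\delta_K$ is the error of the forward map, and that lattice rules improve $M^{-1}$ to almost $M^{-2}$.

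We give a short proof of these results. An elementary inequality for $t\log t$ reduces the problem to the variance of the mixture at a single point. In the Monte Carlo case this variance is at most $1/M$ times the evidence, simply because the noise density is bounded. The proof needs no lower bound on the evidence and no moments of likelihood ratios. It also removes the restriction on the signal-to-noise ratio, and it replaces the Lipschitz and sub-Gaussian hypotheses by one moment of order greater than the data dimension.

\medskip\noindent\textbf{Keywords:} Bayesian optimal experimental design, differential entropy, Gaussian mixture model, Monte Carlo, quasi-Monte Carlo.

\noindent\textbf{Mathematics Subject Classification:} 62K05, 62F15, 65C05, 65D30
\end{abstract}

\section{Introduction}
\label{sec:intro}

When measurements are expensive, one would like to know beforehand how much each candidate experiment will reveal. Bayesian optimal experimental design measures this by the expected information gain \cite{Lindley}. In inverse problems, the main cost of computing it lies in solving the forward model, so error bounds in terms of the number of solves are of particular interest.

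Fix a design. Let the unknown $X$ have a prior $\mu$ on a separable Banach space $\calX$, and let the data be
\[
Y=\calG(X)+\epsilon ,
\]
where $\calG:\calX\to\R^d$ is measurable and $\epsilon\sim\mathcal N(0,\Gamma)$ is independent of $X$ and has density $\varphi$. The density of $Y$, called the evidence, is $\pi(y)=\E\,\varphi(y-\calG(X))$. With $\ent(\rho)=-\int\rho\log\rho$, the expected information gain is $\ent(\pi)-\ent(\varphi)$. Only the term
\[
J=\ent(\pi)
\]
requires computation, a fact that underlies maximum entropy sampling \cite{SW}.

Chen, Helin, Hyv\"onen and Suzuki \cite{CHHS} approximate $J$ in three steps. They replace $\calG$ by a computable map $\calG_K$, replace the resulting evidence by a Gaussian mixture model (GMM) with random nodes $X_1,\dots,X_M$, and apply Monte Carlo (MC) integration:
\begin{equation}
\label{eq:def}
\begin{gathered}
\pi^K(y)=\E\,\varphi(y-\calG_K(X)),\qquad
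\pi^K_M(y)=\frac1M\sum_{m=1}^M\varphi(y-\calG_K(X_m)),\\
\JMN=-\frac1N\sum_{n=1}^N\log\pi^K_M(Y_n).
\end{gathered}
\end{equation}
Given the nodes, the $Y_n$ are i.i.d.\ with density $\pi^K_M$. The error of the forward map is measured by
\[
\delta_K^2=\E\,\norm{\calG(X)-\calG_K(X)}_\Gamma^2,\qquad \norm{z}_\Gamma^2=z^\top\Gamma^{-1}z .
\]

Their main estimate \cite[Theorem~2]{CHHS} concerns i.i.d.\ nodes drawn from $\mu$. Suppose that $F=\calG$ and all $F=\calG_K$ satisfy
\begin{equation}
\label{eq:their-ass}
\norm{F(x)-F(x')}_\Gamma\le L_1\norm{x-x'},\qquad \E\exp\big(L_2\norm{X}^2\big)<\infty
\end{equation}
with common constants $L_1,L_2>0$, and obey a common bound on a ball of positive prior mass. Suppose also that $\delta_K$ is bounded and that $L_1^2<L_2/2$, which limits the signal-to-noise ratio. Then
\begin{equation}
\label{eq:main}
\E\,\big|J-\JMN\big|^2\le C\Big(\delta_K^2+\frac1M+\frac1N\Big),
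\end{equation}
with $C$ independent of $K$, $M$ and $N$. For quasi-Monte Carlo (QMC) nodes and smoother $\calG_K$, they improve $M^{-1}$ to $M^{-2+\gamma}$ for any $\gamma>0$ \cite[Theorems~3 and~4]{CHHS}.

\subsection{Our contribution}

The proof in \cite{CHHS} passes through the expected $\chi^2$-divergence, which equals $\int v_M/\pi^K$ with $v_M(y)=\V[\pi^K_M(y)]$. Most of the work there is caused by the denominator. The evidence must be bounded from below, and competing Gaussian exponents must be balanced, which is the origin of the condition $L_1^2<L_2/2$.

We bound the same error by
\[
\int_{\R^d}\big(1+|\log\pi^K|\big)\sqrt{v_M}\,\rd y .
\]
There is no denominator, and the trivial estimate $v_M\le C\pi^K/M$, which says nothing about $\chi^2$, is now sufficient. The consequences are as follows.
\begin{itemize}
\item Theorem~\ref{thm:general} gives one error bound for every unbiased choice of nodes. Its proof also yields the bound for general surrogates in \cite[Theorem~1]{CHHS}; see Remark~\ref{rem:KL}.
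\item Theorem~\ref{thm:MC} proves \eqref{eq:main}, assuming only that $\calG(X)$ and $\calG_K(X)$ have bounded moments of some order $s>d$. This contains \cite[Theorem~2]{CHHS}. The proof uses no outside result beyond textbook inequalities.
\item Theorems~\ref{thm:uniform} and~\ref{thm:gauss} contain \cite[Theorems~3 and~4]{CHHS}. Their only additional inputs are the standard variance bounds for lattice rules, which \cite{CHHS} also uses.
\end{itemize}
Table~\ref{tab:comparison} shows what replaces each part of the original argument.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \cite{CHHS}.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}lll@{}}
\hline
Step & Proof in \cite{CHHS} & This work\\
\hline
Entropy differences & two divergence inequalities (Lemma 1) & one scalar inequality\\
Tails of the evidence & two-sided Gaussian bounds (Lemma 2, Corollary 1) & H\"older's inequality\\
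Variance of $\JMN$ & one estimate for each type of node & Jensen's inequality, once\\
MC nodes & likelihood ratio moments (Corollary 2) & $\varphi^2\le C\varphi$\\
Uniform QMC nodes & Lemma 3, Propositions 2--4, Corollary 3 & $|\partial^\beta\varphi|^2\le C_\beta\,\varphi$\\
\hline
\end{tabular}
\end{table}

\subsection{Other related work}

The closest earlier argument is that of Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite{GGNP}. For i.i.d.\ sub-Gaussian centers and any noise level, they show that the entropy of the mixture has mean \emph{absolute} error $\mathcal O(M^{-1/2})$. The strategy of avoiding $\chi^2$ through a weighted $L^1$-distance and pointwise variances is theirs. They reach that distance by a maximal coupling, and must then control the logarithm of the random mixture as well as that of its mean. Our weight is deterministic, so Minkowski's inequality gives the mean \emph{squared} error at once, for dependent nodes too.

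A pointwise approach appears earlier in \cite{GGP}. It uses the global modulus of continuity of $t\log t$ and loses a power of $\log M$. That paper also asks whether a moment condition can replace sub-Gaussianity. Goldfeld and Kato \cite{GK} use the integral $\int\sqrt{v_M}$ to control the total variation distance under a moment condition. Stability with respect to the forward map is studied in \cite{DHR}, on which \cite{CHHS} relies, and it is closely related to the Wasserstein continuity of entropy \cite{PW}.

We claim no novelty for the individual tools. Lemma~\ref{lem:scalar} is elementary, the Hellinger estimate \eqref{eq:hellinger} is standard, and Lemma~\ref{lem:tails} is a form of the classical moment bound for R\'enyi entropy (see, e.g., \cite{Reeves}).

\subsection{Outline}

Section~\ref{sec:decomp} proves the general error bound. Section~\ref{sec:MC} deduces \eqref{eq:main} from it, and Section~\ref{sec:QMC} treats QMC nodes. Section~\ref{sec:conclusion} concludes.

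\section{MC estimator and error decomposition}
\label{sec:decomp}

Multiplying the data and the forward maps by $\Gamma^{-1/2}$ shifts $J$ and $\JMN$ by the same constant and turns $\norm{\cdot}_\Gamma$ into the Euclidean norm $|\cdot|$. We therefore take $\Gamma=I$ from now on. Then $\varphi$, $\pi$, $\pi^K$ and $\pi^K_M$ all take values in $(0,1]$. We write $\norm{\cdot}_p$ for the norm of $L^p(\R^d)$ and set
\[
w(t)=\sqrt t\,\big(1+|\log t|\big),
\]
with the conventions $w(0)=0$ and $0\log 0=0$.

\begin{lemma}
\label{lem:scalar}
Let $a,b\ge0$ and $c=\max\{a,b\}>0$. Then
\[
|a\log a-b\log b|\;\le\;|a-b|\,\big(1+|\log c|\big)\;\le\;2\,\big|\sqrt a-\sqrt b\,\big|\,\big(w(a)+w(b)\big).
\]
\end{lemma}

\begin{proof}
By symmetry and continuity, we may assume $0<a\le b=c$. Then
\[
b\log b-a\log a=(b-a)\log b+a\log(b/a),\qquad 0\le a\log(b/a)\le b-a .
\]
This gives the first inequality. The second follows from $b-a\le2\sqrt b\,(\sqrt b-\sqrt a)$.
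\end{proof}

We call the nodes \emph{unbiased} if $\E\,\pi^K_M(y)=\pi^K(y)$ for all $y$. This holds whenever each $\calG_K(X_m)$ has the law of $\calG_K(X)$, regardless of the dependence between the nodes.

\begin{theorem}
\label{thm:general}
Let the nodes be unbiased, put $v_M(y)=\V[\pi^K_M(y)]$, and assume that $B_K:=\norm{w(\pi)}_2+\norm{w(\pi^K)}_2$ is finite. Then
\begin{equation}
\label{eq:general}
\Big(\E\,\big|J-\JMN\big|^2\Big)^{1/2}\le B_K\Big(\delta_K+\frac1{\sqrt N}\Big)+\int_{\R^d}\big(1+|\log\pi^K|\big)\sqrt{v_M}\,\rd y .
\end{equation}
\end{theorem}

\begin{proof}
By the triangle inequality, it suffices to bound the root mean squared error of each of the three steps in \eqref{eq:def}. All entropies below are finite almost surely, because of \eqref{eq:jensen} and $t|\log t|\le w(t)^2$.

\emph{Sampling.} The function $w^2$ is concave on $(0,1]$, where its second derivative is $2t^{-1}\log t$. Jensen's inequality at each $y$ gives
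\begin{equation}
\label{eq:jensen}
\E\int\pi^K_M\log^2\pi^K_M\,\rd y\le\E\,\norm{w(\pi^K_M)}_2^2\le\norm{w(\pi^K)}_2^2\le B_K^2 .
\end{equation}
Given the nodes, $\JMN$ is an average of $N$ i.i.d.\ variables with mean $\ent(\pi^K_M)$ and second moment $\int\pi^K_M\log^2\pi^K_M$. Hence $\E\,|\JMN-\ent(\pi^K_M)|^2\le B_K^2/N$.

\emph{Mixture.} Since $\pi^K\le\max\{\pi^K,\pi^K_M\}\le1$, the first inequality of Lemma~\ref{lem:scalar} gives
\[
\big|\ent(\pi^K_M)-\ent(\pi^K)\big|\le\int\big(1+|\log\pi^K|\big)\,\big|\pi^K_M-\pi^K\big|\,\rd y .
\]
By Minkowski's integral inequality, the root mean square of the right-hand side is at most the integral in \eqref{eq:general}.

\emph{Forward map.} The number $\sqrt{\pi(y)}$ is the $L^2(\mu)$-norm of $\sqrt{\varphi(y-\calG(\cdot))}$, and likewise for $\pi^K$. The reverse triangle inequality in $L^2(\mu)$ therefore yields
\begin{align}
\big\|\sqrt\pi-\sqrt{\pi^K}\big\|_2^2
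&\le\E\int\Big(\sqrt{\varphi(y-\calG(X))}-\sqrt{\varphi(y-\calG_K(X))}\Big)^2\rd y\nonumber\\
&=2\,\E\Big[1-e^{-|\calG(X)-\calG_K(X)|^2/8}\Big]\le\frac{\delta_K^2}{4},
\label{eq:hellinger}
\end{align}
where we used $\sqrt{\varphi(y-u)\varphi(y-u')}=e^{-|u-u'|^2/8}\,\varphi\big(y-\frac{u+u'}2\big)$. By Lemma~\ref{lem:scalar} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:ent-hellinger}
\big|\ent(\pi)-\ent(\pi^K)\big|\le2\,\big\|\sqrt\pi-\sqrt{\pi^K}\big\|_2\,\big(\norm{w(\pi)}_2+\norm{w(\pi^K)}_2\big),
\end{equation}
and this is at most $B_K\delta_K$.
\end{proof}

\begin{remark}
\label{rem:KL}
The same proof gives \cite[Theorem~1]{CHHS}, although we do not need that result below. There $\pi^K_M$ is an arbitrary fixed density, and the hypotheses imply $\int\rho\log^2\rho\le C_0$ for $\rho\in\{\pi,\pi^K,\pi^K_M\}$. (The reduction to $\Gamma=I$ adds at most $\frac12|\log\det\Gamma|$ to $\sqrt{C_0}$.) Thus $\norm{w(\rho)}_2\le1+\sqrt{C_0}$ for these densities. Inequality \eqref{eq:ent-hellinger} does not require bounded densities, so it also applies to the pair $\pi^K_M,\pi^K$. Moreover, $-\log t\ge1-t$ gives
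\[
D_{\rm KL}(\rho_1,\rho_2)=-2\int\rho_1\log\sqrt{\rho_2/\rho_1}\,\rd y\ge\norm{\sqrt{\rho_1}-\sqrt{\rho_2}}_2^2 .
\]
The sampling step contributes at most $\sqrt{C_0/N}$, and hence
\[
\Big(\E\,\big|J-\JMN\big|^2\Big)^{1/2}\le\big(1+\sqrt{C_0}\big)\Big(2\delta_K+4\sqrt{D_{\rm KL}(\pi^K_M,\pi^K)}+\frac1{\sqrt N}\Big).
\]
\end{remark}

\section{GMM evidence surrogate with MC nodes}
\label{sec:MC}

For independent nodes, a single moment condition controls every term in \eqref{eq:general}.

\begin{assumption}
\label{ass:moment}
There are $s>d$ and $A<\infty$ such that each $F\in\{\calG,\calG_K\}$ satisfies $\E\,|F(X)-y_F|^s\le A$ for some $y_F\in\R^d$.
\end{assumption}

\begin{remark}
\label{rem:implies}
Condition \eqref{eq:their-ass} implies Assumption~\ref{ass:moment} with $s=d+1$, $y_F=F(0)$ and $A=L_1^s\,\E\norm{X}^s<\infty$. Neither $s$ nor $A$ depends on $K$.
\end{remark}

\begin{lemma}
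\label{lem:tails}
Let $p=1$ and $s>d$, or let $p=2$ and $s>0$. If $\E\,|\calG(X)-y_0|^s\le A$ for some $y_0\in\R^d$, then $\norm{w(\pi)}_p\le C(d,s,A)$. The same holds for $\calG_K$ and $\pi^K$.
\end{lemma}

\begin{proof}
After a translation, $y_0=0$. Choose $\theta$ with $d/(d+s)<\theta<p/2$. Then $w(t)^p\le C_\theta\,t^\theta$ on $(0,1]$, and H\"older's inequality gives
\[
\int\pi^\theta\,\rd y\le\Big(\int(1+|y|)^s\,\pi(y)\,\rd y\Big)^{\theta}\Big(\int(1+|y|)^{-s\theta/(1-\theta)}\,\rd y\Big)^{1-\theta}.
\]
The first integral on the right equals $\E(1+|\calG(X)+\epsilon|)^s\le3^s(1+A+\E|\epsilon|^s)$. The second is finite because $s\theta/(1-\theta)>d$.
\end{proof}

\begin{theorem}
\label{thm:MC}
Let Assumption~\ref{ass:moment} hold and let $X_1,\dots,X_M\sim\mu$ be i.i.d. Then, for all $M,N\ge1$,
\[
\E\,\big|J-\JMN\big|^2\le C\Big(\delta_K^2+\frac1M+\frac1N\Big),
\]
where $C$ depends only on $d$, $s$ and $A$.
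\end{theorem}

\begin{proof}
Independence and $\varphi^2\le\varphi$ give
\[
v_M(y)\le\frac1M\,\E\big[\varphi(y-\calG_K(X))^2\big]\le\frac{\pi^K(y)}M .
\]
The integral in \eqref{eq:general} is therefore at most $\norm{w(\pi^K)}_1/\sqrt M$. Lemma~\ref{lem:tails} bounds both $\norm{w(\pi^K)}_1$ and $B_K$.
\end{proof}

By Remark~\ref{rem:implies}, this proves \cite[Theorem~2]{CHHS}, including the uniformity in $K$. The condition $L_1^2<L_2/2$, the bound on a ball and the boundedness of $\delta_K$ were not used. The expected $\chi^2$-divergence cannot give this generality, since it is infinite for some sub-Gaussian laws \cite[Proposition~4]{GGNP}.

\section{GMM evidence surrogate with QMC nodes}
\label{sec:QMC}

As in \cite{CHHS}, suppose now that $\calG_K(x)$ depends only on a projection of $x$ onto a subspace identified with $\R^K$. We regard $\calG_K$ as a function on that subspace and denote the projected prior by $\mu_K$. For nodes in $\R^K$, write $Q_Mf=\frac1M\sum_{m=1}^Mf(X_m)$. Then
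\[
\pi^K_M(y)=Q_Mf_y,\qquad\pi^K(y)=\int f_y\,\rd\mu_K,\qquad\text{where } f_y(x)=\varphi(y-\calG_K(x)).
\]
A randomly shifted rank-1 lattice with generating vector $z\in\mathbb Z^K$ consists of the points
\[
U_m=\Big(\frac{mz}M+\Delta\Big)\bmod1,\qquad m=1,\dots,M,
\]
with $\Delta$ uniform on $[0,1]^K$. Each $U_m$ is then uniform on $[0,1]^K$.

\subsection{Uniform prior}

Let $\mu_K$ be uniform on $[0,1]^K$. For $\alpha\in\N$, the space $W^{\alpha,q}_{\rm mix}$ consists of the functions whose weak derivatives $\partial^\tau f$, $\tau\in\{0,\dots,\alpha\}^K$, lie in $L^q([0,1]^K)$. For $q=2$, its squared norm is $\sum_\tau\int|\partial^\tau f|^2\,\rd x$. We consider nodes that are each uniformly distributed and satisfy
\begin{equation}
\label{eq:rule}
\V[Q_Mf]\le e_M^2\,\norm{f}^2_{W^{\alpha,2}_{\rm mix}}\qquad\text{for all }f\in W^{\alpha,2}_{\rm mix}.
\end{equation}
The standard result on lattice rules states that the nodes $X_m=U_m$, with $z$ constructed component by component, satisfy \eqref{eq:rule} with $\alpha=1$ and $e_M^2=C_{K,\gamma}M^{-2+\gamma}$ for every $\gamma>0$. See \cite[Algorithm~7 and Theorem~8]{Kuo} and \cite[Theorem~3.2]{SKJ}, or the survey \cite[Section~5]{DKS}.

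\begin{theorem}
\label{thm:uniform}
Let $\calG_K\in(W^{\alpha,\infty}_{\rm mix})^d$, $\E\,|\calG(X)|^2\le A$ and $\delta_K\le C_0$. If the nodes are each uniformly distributed and satisfy \eqref{eq:rule}, then
\[
\E\,\big|J-\JMN\big|^2\le C\Big(\delta_K^2+\frac1N\Big)+C_K\,e_M^2 .
\]
Here $C$ depends only on $d$, $A$ and $C_0$, and $C_K$ only on $d$, $K$, $\alpha$ and $\calG_K$.
\end{theorem}

\begin{proof}
Let $\tau\in\{0,\dots,\alpha\}^K$. By the chain rule, $\partial^\tau f_y(x)$ is a finite sum of terms of the form $\pm(\partial^\beta\varphi)(y-\calG_K(x))$ times a product of components of the bounded functions $\partial^\nu\calG_K(x)$, $\nu\le\tau$. This also holds for weak derivatives, by mollification of $\calG_K$ and dominated convergence. Each $\partial^\beta\varphi$ is a polynomial times $\varphi$, so $|\partial^\beta\varphi|^2\le C_\beta\,\varphi$. Hence $|\partial^\tau f_y|^2\le C_Kf_y$, with a constant independent of $y$. Integrating over the cube, applying \eqref{eq:rule} and enlarging $C_K$, we get
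\[
v_M(y)\le C_K\,e_M^2\,\pi^K(y).
\]
The integral in \eqref{eq:general} is thus at most $\sqrt{C_K}\,e_M\norm{w(\pi^K)}_1$, and this norm is finite by Lemma~\ref{lem:tails} because $\calG_K$ is bounded. Finally, $\E\,|\calG_K(X)|^2\le(\sqrt A+C_0)^2$, so Lemma~\ref{lem:tails} with $p=s=2$ bounds $B_K$.
\end{proof}

Condition \eqref{eq:their-ass} for $\calG$ implies $\E\,|\calG(X)|^2<\infty$. Lattice nodes therefore give \cite[Theorem~3]{CHHS}, with the dependence on $K$ confined to the constant in front of $M^{-2+\gamma}$. Rules satisfying \eqref{eq:rule} with $\alpha>1$ give the higher-order rates discussed in \cite{CHHS}.

\subsection{Gaussian prior}

Let $\mu_K$ be the standard Gaussian measure on $\R^K$. Obtain $X_m$ by applying the inverse of the standard normal distribution function to each component of $U_m$, so that $X_m\sim\mu_K$. For a weight $\psi:\R\to(0,\infty)$, define
\[
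\norm{f}_*^2=\sum_{\fraku\subseteq\{1,\dots,K\}}\int_{\R^{|\fraku|}}\Big(\E\,\frac{\partial^{|\fraku|}f}{\partial x_\fraku}(x_\fraku,Z_{-\fraku})\Big)^2\prod_{j\in\fraku}\psi(x_j)^2\,\rd x_\fraku ,
\]
where $Z_{-\fraku}$ is a standard Gaussian vector in the remaining coordinates. For suitable weights, such as $\psi(t)=e^{-a|t|}$ with $a>0$, the component-by-component construction of \cite[Algorithm~6 and Theorem~8]{NK} gives, for every $\gamma>0$,
\begin{equation}
\label{eq:rule-gauss}
\V[Q_Mf]\le e_M^2\,\norm{f}_*^2,\qquad e_M^2=C_{K,\gamma,\psi}\,M^{-2+\gamma}.
\end{equation}
We allow any weight for which \eqref{eq:rule-gauss} holds. The regularity hypothesis of \cite{CHHS} concerns $f_y/\pi^K(y)$, the density of the posterior with respect to the prior:
\begin{equation}
\label{eq:Csigma}
C_\sigma:=\int_{\R^d}\big\|f_y/\pi^K(y)\big\|_*^2\;\pi^K(y)\,\rd y<\infty .
\end{equation}

\begin{theorem}
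\label{thm:gauss}
Assume \eqref{eq:rule-gauss} and \eqref{eq:Csigma}, and let $\E\,|\calG(X)|^2\le A$ and $\E\,|\calG_K(X)|^2\le A$. Then, with $C$ depending only on $d$ and $A$,
\[
\E\,\big|J-\JMN\big|^2\le C\Big(\delta_K^2+C_\sigma e_M^2+\frac1N\Big).
\]
In addition, $\E\,\chi^2(\pi^K_M,\pi^K)\le C_\sigma e_M^2$, and $\E\int\rho\log^2\rho\,\rd y\le C$ for $\rho\in\{\pi^K,\pi^K_M\}$.
\end{theorem}

\begin{proof}
Applying \eqref{eq:rule-gauss} to $f_y$ gives
\[
\E\,\chi^2(\pi^K_M,\pi^K)=\E\int\frac{(\pi^K_M-\pi^K)^2}{\pi^K}\,\rd y=\int\frac{v_M}{\pi^K}\,\rd y\le C_\sigma e_M^2 .
\]
By the Cauchy--Schwarz inequality, the integral in \eqref{eq:general} is at most $\norm{w(\pi^K)}_2\sqrt{C_\sigma}\,e_M\le B_K\sqrt{C_\sigma}\,e_M$. Lemma~\ref{lem:tails} with $p=s=2$ bounds $B_K$, and the last assertion follows from \eqref{eq:jensen}.
\end{proof}

Since \eqref{eq:their-ass} implies finite second moments, this contains all assertions of \cite[Theorem~4]{CHHS}.

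\section{Conclusion}
\label{sec:conclusion}

The convergence rates of \cite{CHHS} all follow from the single estimate \eqref{eq:general}, in which the nodes enter only through the pointwise variance of the mixture. For MC nodes, and for QMC nodes under a uniform prior, that variance is bounded by a multiple of the evidence itself, so no lower bound on the evidence is needed. The MC rate then holds at every noise level under one moment condition. As in \cite{CHHS}, the constants in the QMC terms may depend on $K$, and the Gaussian QMC result takes \eqref{eq:Csigma} as a hypothesis.

\end{document}
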